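# Near-redundancy of the transitivity constraints in the linear ordering problem with random comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sukegawa and Mizuno sorted the transitivity constraints of the linear ordering problem into four classes, according to how many arcs of a constraint win or tie their pairwise comparison. The lowest class is always redundant. The next class is not, although dropping it did no harm on two families of benchmark instances. We ask how much the optimal value can rise when both classes are dropped. On $n$ vertices, with opposite weights differing by at most 1, the rise can be of order $n^2$. We show that if the comparisons are independent and each outcome has at least a constant probability, then with high probability the largest rise, over all weights with these outcomes, is $\Theta(n\log n)$. Dropping one more class gives $\Theta(n^2)$. If the independent comparisons are only assumed to agree with a hidden ranking with at least a constant probability, then with high probability the largest rise is $O(n^{3/2}\log n)$, and it can be $\Omega(n^{4/3})$.

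**Keyword:** Linear ordering problem; Transitivity constraints; Relaxation; Random tournament; Feedback arc set

## 1 Introduction

Throughout, $V$ is a set of $n$ vertices and $A$ is the set of ordered pairs of distinct vertices, called *arcs*. A *tournament* is a subset of $A$ containing exactly one of any two opposite arcs. Given a linear ordering of $V$, an arc $(u,v)$ is *forward* if $u$ precedes $v$, and *backward* otherwise. For weights $w:A\to\mathbb R$, the *linear ordering problem* asks for an ordering whose forward arcs have maximum total weight.

The problem is NP-hard and arises in voting, ranking and input-output analysis (see [2] for a survey). Exact methods such as [5] start from the following formulation, in which $u,v,z$ range over distinct vertices.

$$
\begin{aligned}
(P):\quad \text{maximize}\quad & \sum_{(u,v)\in A} w_{uv}x_{uv}\\
\text{subject to}\quad & x_{uv}+x_{vu}=1,\\
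& x_{uv}+x_{vz}+x_{zu}\le 2,\\
& x_{uv}\in\{0,1\}.
\end{aligned}
$$

The inequalities are the *transitivity constraints*. Sukegawa and Mizuno [15] classified them by the number of their arcs that lie in
$$A^+=\{(u,v):w_{uv}\ge w_{vu}\}.$$
Let $(RP^{[q]})$ be the integer program obtained by dropping the constraints for which this number is at most $q$. They proved that $(RP^{[0]})$ is always exact, and that $(RP^{[1]})$ is exact when $A^+$ has no directed cycle longer than 4. They also observed that $(RP^{[1]})$ solved every instance of two benchmark families that are far from satisfying this condition.

Related work concerns exactness as well. Redundant transitivity constraints for clique partitioning are identified in [8, 11, 14]. Mastrolilli [10] gave an exact covering formulation of the feedback arc set problem under the triangle inequality. For unweighted tournaments, $(RP^{[2]})$ amounts to hitting all directed triangles, and Chindelevitch and Harutyunyan [3] found that its value first differs from that of $(P)$ at $n=11$.

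In this paper, we ask how wrong $(RP^{[1]})$ can be when it is not exact. We are not aware of earlier work on this question. In the worst case the error has the trivial order $n^2$. We show that constant independent noise in the comparisons reduces it to exactly the order $n\log n$, even if the sizes of the weights are chosen adversarially after the comparisons are known. The upper bound comes from a deterministic rounding theorem. We also obtain a subquadratic bound for independent comparisons governed by a hidden ranking.

The solutions of $(RP^{[1]})$ turn out to give fixed points of the "polluted" transitive closure of Gravner and Kolesnik [4]. In their setting, the initial graph is fixed before the random environment is drawn. Here the optimizer sees the environment, so we must control all fixed points without short cycles simultaneously.

## 2 Nearly redundant transitivity constraints

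We call $A^+$ the *pattern* of $w$, and $w_{uv}-w_{vu}$ the *margin* of $(u,v)$. Define
$$\operatorname{err}_q(A^+)=\sup_w\left\{\operatorname{opt}(RP^{[q]})-\operatorname{opt}(P)\right\},$$
where $w$ ranges over the weights with pattern $A^+$ and all margins in $[-1,1]$. Thus $\operatorname{err}_0=0$ by [15], and $\operatorname{err}_q\le\binom n2$ for all $q$. For a solution $\boldsymbol x$, write $T_{\boldsymbol x}=\{(u,v):x_{uv}=1\}$.

Let $s$ be a positive integer and $0<\varepsilon\le1$. A pattern is *$(s,\varepsilon)$-dense from $U$ to $U'$* if
$$|A^+\cap(X\times Y)|\ge\varepsilon|X||Y|$$
for all $X\subseteq U$ and $Y\subseteq U'$ with $|X|,|Y|\ge s$. The sets may overlap. A pattern is *$(s,\varepsilon)$-mixed* if it is $(s,\varepsilon)$-dense from $V$ to $V$. Our first result is deterministic and allows ties.

**Theorem 1.** *Let $A^+$ be $(s,\varepsilon)$-mixed. Given $s$, $\varepsilon$ and any feasible solution $\boldsymbol x$ of $(RP^{[1]})$, one can find in polynomial time a linear ordering in which every vertex is incident to $O(s/\varepsilon^5)$ backward arcs of $T_{\boldsymbol x}\cap A^+$. Consequently, $\operatorname{err}_1(A^+)=O(ns/\varepsilon^5)$.*

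A *random pattern* is a tournament whose pairs are oriented independently, with probabilities that may vary from pair to pair. It is *$p$-noisy* if every arc of $A$ is present with probability at least $p$. Examples are the uniform random tournament, the noisy sorting model [1], and an arbitrary tournament with each arc reversed with probability $p\le1/2$, in the spirit of smoothed analysis [13]. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

**Theorem 2.** *Fix $0<p\le1/2$. A $p$-noisy random pattern satisfies w.h.p.*
$$\operatorname{err}_1(A^+)=\Theta(n\log n)\qquad\text{and}\qquad\operatorname{err}_2(A^+)=\Theta(n^2),$$
*with constants depending only on $p$.*

In many ranking models, some comparisons are almost deterministic. To cover them, call a pattern *$(s,\varepsilon)$-ranked* if there is a linear ordering $\sigma$ such that the pattern is $(s,\varepsilon)$-dense from each initial segment of $\sigma$ to its complement.

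**Theorem 3.** *If $A^+$ is $(s,\varepsilon)$-ranked, then*
$$\operatorname{err}_1(A^+)=O\left(n^{3/2}\sqrt{s\log n/\varepsilon}\right).$$
*In particular, if a random pattern contains each forward arc of a fixed ordering with probability at least $p=p(n)$, then w.h.p. $\operatorname{err}_1(A^+)=O(p^{-1}n^{3/2}\log n)$.*

With $p=1/2$, this covers all weakly stochastically transitive models, including the Bradley–Terry and Thurstone models with arbitrary parameters (see [12]). It also shows that $p$-noisy patterns have error $o(n^2)$ w.h.p. whenever $p\sqrt n/\log n\to\infty$.

The following examples show that the hypothesis of Theorem 3 does not suffice for the bound of Theorem 2, and that the exponent $1/2$ in this noise threshold is optimal.

**Remark 1.**

(a) *There are tournaments with $\operatorname{err}_1=\Omega(n^2)$.*

(b) *There are random patterns that contain each forward arc of a fixed ordering with probability at least $2/3$ and have $\operatorname{err}_1=\Omega(n^{4/3})$ w.h.p.*

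(c) *For each fixed $\gamma>0$, there are $n^{-1/2-\gamma}$-noisy random patterns with $\operatorname{err}_1=\Omega(n^2)$ w.h.p.*

## 3 Proofs

Call $K\subseteq A^+$ *closed* if it has no directed cycle of length 2 or 3 and
$$(u,v),(v,z)\in K,\quad (u,z)\in A^+\quad\Longrightarrow\quad(u,z)\in K.$$
Let $\beta(K)$ be the minimum number of backward arcs of $K$ over all linear orderings. In-neighbors and out-neighbors always refer to $K$, and $e(X,Y)=|K\cap(X\times Y)|$.

**Lemma 1.**

(a) *If $\boldsymbol x$ is feasible for $(RP^{[1]})$, then $K=T_{\boldsymbol x}\cap A^+$ is closed. The value of $\boldsymbol x$ exceeds that of a linear ordering by at most the total margin of the backward arcs of $K$.*

(b) *Let $A^+$ be a tournament and $K\subseteq A^+$. If $K$ is closed, then $\operatorname{err}_1(A^+)\ge\beta(K)$. If $K$ has no directed triangle, then $\operatorname{err}_2(A^+)\ge\beta(K)$.*

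*Proof.* (a) Since $T_{\boldsymbol x}$ is a tournament, $K$ has no cycle of length 2. If $(u,v),(v,z)\in K$, then the constraint $x_{uv}+x_{vz}+x_{zu}\le2$ is retained and forces $(u,z)\in T_{\boldsymbol x}$. Hence $K$ is closed. The difference of the two values is the total margin of the backward arcs of $T_{\boldsymbol x}$, and the arcs of $T_{\boldsymbol x}\setminus K$ have negative margins.

(b) Obtain $T$ from $A^+$ by reversing the arcs outside $K$, so that $T\cap A^+=K$. If $K$ has no directed triangle, then $T$ is feasible for $(RP^{[2]})$. If $K$ is closed and $(u,v),(v,z)\in K$, then neither $(z,u)\in K$ nor $(u,z)\in A^+\setminus K$ holds. Thus $(z,u)\notin T$, and $T$ is feasible for $(RP^{[1]})$.

Give margin 1 to the arcs of $K$ and margin $\eta>0$ to those of $A^+\setminus K$. The value of $T$ exceeds that of every ordering by at least $\beta(K)-\eta n^2$. Let $\eta\to0$. □

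For a closed $K$, say that $u$ *reaches* $z$ if $K$ has a directed path of length exactly 2 from $u$ to $z$. We use two facts.

- **(R1)** If $u$ reaches $y$ and $(u,y)\in A^+$, then $(u,y)\in K$. Hence $u$ reaches every out-neighbor of $y$.
- **(R2)** No vertex reaches itself or one of its in-neighbors, and no two vertices reach each other.

For the last assertion, one of the two arcs between the vertices lies in $A^+$. By (R1), it would lie in $K$ and complete a directed triangle.

Both upper bounds rest on the next lemma. It shows that exceptions accumulate only additively when (R1) is applied repeatedly.

**Lemma 2.** *Let $A^+$ be $(s,\varepsilon)$-dense from $X$ to $Z=\{z_1,\dots,z_k\}$. Let $k_0\le k$ and $s\le\tau_{k_0+1}\le\dots\le\tau_k\le\tau$. Suppose that a relation "$u$ misses $z$" on $X\times Z$ has the following properties.*

(i) *No vertex of $X$ misses any of $z_1,\dots,z_{k_0}$.*

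(ii) *For each $i>k_0$, there is $Y_i\subseteq\{z_1,\dots,z_{i-1}\}$ with $|Y_i|\ge\tau_i$ such that any $u$ missing $z_i$ also misses every $y\in Y_i$ with $(u,y)\in A^+$.*

*Then all but at most $(s/\varepsilon)\sum_{i>k_0}1/\tau_i$ vertices of $X$ miss fewer than $\varepsilon\tau$ vertices of $Z$.*

*Proof.* Let $\lambda_i(u)$ be the sum of $1/(\varepsilon\tau_j)$ over those $j\le i$ for which $u$ misses $z_j$. Put
$$\Phi_i=\sum_{u\in X}\min\{1,\lambda_i(u)\},$$
so that $\Phi_{k_0}=0$.

The term of $u$ increases at step $i$ only if $u$ misses $z_i$ and $\lambda_{i-1}(u)<1$. Since the $\tau_j$ are nondecreasing, such a vertex misses fewer than $\varepsilon\tau_i$ of $z_1,\dots,z_{i-1}$. By (ii), it sends fewer than $\varepsilon|Y_i|$ arcs of $A^+$ to $Y_i$. By density, there are fewer than $s$ such vertices. Therefore $\Phi_i-\Phi_{i-1}\le s/(\varepsilon\tau_i)$.

At most $\Phi_k$ vertices have $\lambda_k(u)\ge1$. Each of the others misses fewer than $\varepsilon\tau$ vertices. □

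We also need two elementary estimates.

**Lemma 3.** *Let $B_1,\dots,B_k$ be disjoint nonempty sets, indexed cyclically, with $k\ge3$. Suppose that, for every $i$, we have $e(X,Y)\ge F$ whenever $X\subseteq B_i$ and $Y\subseteq B_{i+1}$ contain at least half of the respective sets. Then $\beta(K)\ge F$.*

*Proof.* Given an ordering, choose a median vertex of each $B_i$. For some $i$, the median of $B_{i+1}$ precedes that of $B_i$. All arcs from the later half of $B_i$ to the earlier half of $B_{i+1}$, with the medians included, are then backward. □

**Lemma 4.** *Let $0<p\le1$ and $s=\lceil48p^{-1}\ln n\rceil$. With probability at least $1-1/n$, a random pattern is $(s,p/4)$-dense from $U$ to $U'$ simultaneously for all $U,U'$ such that each arc from $U$ to $U'$ is present with probability at least $p$.*

*Proof.* By averaging, it suffices to consider subsets $X,Y$ of size exactly $s$. The count $|A^+\cap(X\times Y)|$ is a sum of independent 0-1 variables, one for each unordered pair. Its mean is at least $p(s^2-s)\ge ps^2/2$. By Chernoff's bound, it is less than $ps^2/4$ with probability at most $\exp(-ps^2/16)\le n^{-3s}$. There are at most $n^{2s}$ choices of $X,Y$. □

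### Proof of Theorem 1

Let $K=T_{\boldsymbol x}\cap A^+$. After decreasing $\varepsilon$ by a factor of at most 2, we may assume that $1/\varepsilon$ is an integer. Set
$$\tau=16s/\varepsilon^2,\qquad b=100\tau/\varepsilon^3,\qquad N=4b/\varepsilon.$$

Take an ordering that minimizes the number of backward arcs of $K$. For every interval $I$ of this ordering and every $S\subseteq I$,
$$\#\{\text{backward arcs of }K\text{ from }I\setminus S\text{ to }S\}\le e(S,I\setminus S).\tag{1}$$
Otherwise, moving $S$ to the end of $I$, while keeping the orders within $S$ and $I\setminus S$, would improve the ordering. Exchange conditions of this kind are standard for median orders [2, 6].

We claim that no vertex is the tail of $3b$ backward arcs of $K$, or the head of $3b$ of them. Suppose otherwise, and choose a shortest interval $J$ within which this happens, say at the vertex $v$. Reversing all arcs and the ordering preserves our assumptions. We may therefore assume that $v$ is the tail, and so is the last vertex of $J$.

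Let $Y$ consist of the first $b$ out-neighbors of $v$ in $J$. At least $2b$ further out-neighbors lie between $Y$ and $v$. Apply (1) to the interval that starts just after $Y$ and ends at $v$, with $S$ consisting of all its vertices except $v$. It follows that $v$ has $2b$ in-neighbors between $Y$ and $v$. Let $X_1$ be the first $b$ of these and $X_2$ the other $b$. Every vertex of $X=X_1\cup X_2$ reaches every vertex of $Y$.

From now on, $I$ is the interval from the start of $J$ to the last vertex of $X_1$. By the minimality of $J$,
$$e(\{u\},I)<3b\qquad(u\in X_2).\tag{2}$$
We construct a subset of $I$ that violates (1).

*Step 1: growing a set.* Start with $S=Y$. While $|S|<N$ and some vertex of $I\setminus S$ has at least $\tau$ in-neighbors in $S$, add one such vertex to $S$.

By (R1), Lemma 2 applies to $X$ and the final set $S$, where "misses" means "does not reach" and all $\tau_i$ equal $\tau$. Call $u\in X$ *good* if it misses fewer than $\varepsilon\tau$ vertices of $S$. At most $sN/(\varepsilon\tau)=b/4$ vertices of $X$ are not good. Let $G$ be the set of good vertices of $X_2$, so $|G|\ge3b/4$.

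If $|S|=N$, then by density some $u\in G$ sends at least $\varepsilon N=4b$ arcs of $A^+$ to $S$. By (R1), more than $4b-\varepsilon\tau\ge3b$ of these lie in $K$, contrary to (2). Hence $|S|<N$, and
$$e(S,\{z\})<\tau\qquad(z\in I\setminus S).\tag{3}$$

*Step 2: removing exceptions.* Let $E$ be the set of vertices of $S$ with fewer than $\varepsilon|G|/2$ in-neighbors in $G$. Each arc of $A^+$ from $G$ to $E$ lies in $K$ or is a missed pair. Thus, if $|E|\ge s$, then
$$\varepsilon|G||E|\le\varepsilon|G||E|/2+\varepsilon\tau|G|.$$
In either case $|E|\le2\tau$. Put $S'=S\setminus E$.

*Step 3: many backward arcs enter $S'$.* Suppose that $S$ contains $g$ good vertices. By (R2), at least half of the $g^2$ ordered pairs of these vertices are missed. Hence $g\le2\varepsilon\tau\le b/4$, and so $|X_1\setminus S|\ge b/2$. Also $|Y\setminus E|\ge b/2$.

There are therefore at least $\varepsilon b^2/4$ arcs of $A^+$ from $X_1\setminus S$ to $Y\setminus E$. All of them are backward, lie in $K$ by (R1), and go from $I\setminus S'$ to $S'$.

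*Step 4: few arcs leave $S'$.* At most $2\tau N$ arcs go from $S'$ to $E$. For $y\in S'$, let $Z_y$ be its set of out-neighbors in $I\setminus S$. The vertices with $|Z_y|<s$ send at most $sN$ arcs to $I\setminus S$ in total.

For the remaining $y\in S'$, count the triples $(u,y,z)$ such that
$$u\in G,\qquad(u,y)\in K,\qquad z\in Z_y,\qquad(u,z)\in A^+.$$
Each such $y$ has at least $3\varepsilon b/8\ge s$ in-neighbors in $G$. By density, it lies in at least $(3\varepsilon^2b/8)|Z_y|$ triples.

In every triple, $(u,z)\in K$. By (2), there are at most $3b^2$ choices of $(u,z)$, and by (3), each lies in at most $\tau$ triples. The sum of $|Z_y|$ over these $y$ is thus at most $8\tau b/\varepsilon^2$. Altogether,
$$e(S',I\setminus S')\le2\tau N+sN+\frac{8\tau b}{\varepsilon^2}\le\frac{20\tau b}{\varepsilon^2}=\frac{\varepsilon b^2}{5}.$$
Together with Step 3, this contradicts (1) and proves the claim. Since $b=O(s/\varepsilon^5)$, the error bound follows from Lemma 1(a).

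Finally, the argument used (1) only twice, both times for sets that can be constructed in polynomial time. For any ordering that violates the claim, it therefore finds a move that decreases the number of backward arcs. Starting from an arbitrary ordering, at most $\binom n2$ such moves are needed. □

### Proof of Theorem 2

By Lemma 4, the pattern is w.h.p. $(s,p/4)$-mixed with $s=O(\log n)$. Theorem 1 then gives $\operatorname{err}_1=O(n\log n)$.

For $\operatorname{err}_2$, take four disjoint sets $B_1,\dots,B_4$ of size $\lfloor n/4\rfloor$. Let $K$ consist of the arcs of $A^+$ from $B_i$ to $B_{i+1}$, with indices modulo 4. It has no directed triangle, and $\beta(K)=\Omega(n^2)$ by density and Lemma 3. Now apply Lemma 1(b).

It remains to bound $\operatorname{err}_1$ from below. Let $D_b$ be a fixed tournament on five sets $B_1,\dots,B_5$ of size $b$ that contains all arcs from $B_i$ to $B_{i+1}$ and all arcs from $B_{i+2}$ to $B_i$, with indices modulo 5. The arcs of the first kind form a closed set, and this set has $\beta\ge b^2/4$ by Lemma 3.

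Take $b=\lfloor\ln n/(10\ln(1/p))\rfloor$, so that $p^{5b}\ge n^{-1/2}$. Choose $5b$ disjoint pools of $M=\lfloor n/(5b)\rfloor$ vertices each. We build $\lfloor M/2\rfloor$ disjoint copies of $D_b$ one after another, taking the $j$-th vertex of each copy from the $j$-th pool.

To choose this vertex, expose the pairs between the earlier vertices of the current copy and the unused vertices of the $j$-th pool. None of these pairs has been exposed before. There are at least $M/2$ candidates, and each fits independently with probability at least $n^{-1/2}$. The construction therefore fails with probability at most $n\exp(-M/(2\sqrt n))=o(1)$.

The union $K$ of the closed sets in these copies is closed, and
$$\beta(K)\ge\lfloor M/2\rfloor\, b^2/4=\Omega(n\log n).$$
Lemma 1(b) completes the proof. □

### Proof of Theorem 3

The second statement follows from the first and Lemma 4. For the first, let $n\ge3$, let $K$ be closed, and put $c=16\sqrt{s\ln n/\varepsilon}$. Write $K[W]$ for the arcs of $K$ within $W$. By Lemma 1(a), it suffices to show that $\beta(K[W])\le c|W|^{3/2}$ for every $W\subseteq V$. As in [9], we argue by splitting along cuts.

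Let $W$ be a smallest counterexample, and put $m=|W|$ and $r=\lfloor c\sqrt m/8\rfloor$. Then $r\ge c\sqrt m/16$, that is,
$$r^2\ge ms\ln n/\varepsilon.\tag{4}$$
Let $S\subset W$ have size $j$, where $0<j<m$. Ordering $W\setminus S$ and $S$ optimally and placing $S$ last gives
$$
\begin{aligned}
e(S,W\setminus S)&\ge c\left(m^{3/2}-j^{3/2}-(m-j)^{3/2}\right)\\
&\ge c\,j(m-j)/\sqrt m\ \ge\ 4r\min\{j,m-j\}.
\end{aligned}\tag{5}
$$
In particular, every vertex of $W$ has at least $4r$ in-neighbors and at least $4r$ out-neighbors in $W$.

Let $L$ be the shortest initial segment of $W$, in the order $\sigma$, that contains $r$ in-neighbors or $r$ out-neighbors of some $v\in W$. Put $H=W\setminus L$. The pattern is $(s,\varepsilon)$-dense from $L$ to $H$. Every vertex of $W$ has at most $r$ neighbors of each kind in $L$, and hence at least $3r$ of each kind in $H$.

Consider a partition of $H$ into nonempty sets $S,S'$. Apply (5) to the arcs leaving $S$ if $|S|\le|S'|$, and to the arcs entering $S'$ otherwise. After discarding the arcs that meet $L$, we obtain
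$$e(S,S')\ge3r\min\{|S|,|S'|\}\ge3r|S||S'|/m.\tag{6}$$

*Case 1: $v$ has a set $X\subseteq L$ of $r$ in-neighbors.* List $H$ as $z_1,z_2,\dots$, starting with the $k_0\ge3r$ out-neighbors of $v$ in $H$. By (6), the list can be continued so that each later $z_i$ has at least $\tau_i=3r(i-1)/m$ in-neighbors among its predecessors. By (4), we have $s\le\tau_i\le3r$ for $i>k_0$, and
$$\frac s\varepsilon\sum_{i>k_0}\frac1{\tau_i}\le\frac{sm\ln m}{3\varepsilon r}<r.$$
Apply Lemma 2 with "misses" meaning "does not reach". Some $u\in X$ misses fewer than $3r$ vertices of $H$. However, $u$ has at least $3r$ in-neighbors in $H$, and it misses all of them by (R2). This is a contradiction.

*Case 2: $v$ has a set $X\subseteq L$ of $r$ out-neighbors.* Start the list with the in-neighbors of $v$ in $H$. By (6), continue it so that each later $z_i$ has a set $Y_i$ of at least $\tau_i$ out-neighbors among its predecessors.

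This time, say that $u$ misses $z$ if $(u,z)\in K$. Condition (i) of Lemma 2 holds because $K$ has no directed triangle. Condition (ii) holds because $K$ is closed. By the same calculation, some $u\in X$ has fewer than $3r$ out-neighbors in $H$, which is again a contradiction. □

### Proof of Remark 1

By Lemma 1(b), it suffices in each case to find a closed set with large $\beta$.

(a) Take a tournament containing $D_{\lfloor n/5\rfloor}$.

(b) Let $t=\lfloor n^{1/3}/2\rfloor$. Take the following disjoint sets:

- $U=\{u_1,\dots,u_t\}$ and $Q=\{q_1,\dots,q_t\}$;
- $C_1,\dots,C_{2t}$, each of size $t^2$;
- $C_0$, $C_{2t+1}$, $Y$ and $Z$, each of size $t^3$.

Let $\sigma$ list them in the order
$$U,\ Y,\ C_{2t+1},\dots,C_0,\ Z,\ Q,$$
followed by the unused vertices. A pair agrees with $\sigma$ with probability $2/3$ if it joins $C_j$ to $C_{j+1}$, $U\cup Q$ to some $C_j$, $Q$ to $Y$, or $Z$ to $U$. Every other pair agrees with $\sigma$ with probability 1.

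Put $C'_0=C_0$ and $C'_{2t+1}=C_{2t+1}$. For $1\le i\le t$, put
$$C'_i=\{z\in C_i:(u_i,z)\notin A^+\},\qquad C'_{t+i}=\{z\in C_{t+i}:(z,q_i)\notin A^+\}.$$
Let $K$ consist of the arcs of $A^+$ that go

- from a set to the next one in the cyclic sequence $U,C'_0,\dots,C'_{2t+1},Q,Y,Z$;
- from $u_i$ to $C'_j$ with $j<i$; or
- from $C'_j$ to $q_i$ with $j>t+i$.

Every directed cycle of $K$ meets $Q$, $Y$, $Z$ and $U$, so it has length greater than 3. Consider a path of length 2 in $K$. If it goes from $u_i$ to $C'_j$, then $j\le i$. Its shortcut is absent from $A^+$ when $j=i$, and belongs to $K$ whenever it belongs to $A^+$ when $j<i$. Paths from $C'_j$ to $q_i$ are symmetric.

Every other path of length 2 goes from $C_j$ to $C_{j+2}$, from some $C_j$ to $Y$, from $Q$ to $Z$, from $Y$ to $U$, or from $Z$ to some $C_j$. The pattern has no arcs of these kinds. Thus $K$ is closed.

By Chernoff's bound, w.h.p. $|C'_j|\ge t^2/4$ for all $j$. The sizes of any two consecutive sets in the cyclic sequence then have product at least $t^4/16$. Lemma 4 with $p=1/3$ and Lemma 3 give $\beta(K)=\Omega(t^4)=\Omega(n^{4/3})$.

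(c) The count below follows the subcritical estimate for Catalan percolation in [4]. The scale $n^{-1/2}$ is also the threshold of the triadic process of [7].

Let $p=n^{-1/2-\gamma}$, $h=\lceil1/\gamma\rceil+1$ and $k=8h+1$. Take disjoint sets $B_1,\dots,B_k$ of size $\lfloor n/k\rfloor$, indexed cyclically. For $1\le j\le4h$, an arc from $B_i$ to $B_{i+j}$ has *span* $j$. Each arc with span between 2 and $4h$ is present with probability $p$, and is called *rare* if present. All remaining pairs are oriented by fair coins. For large $n$, this pattern is $p$-noisy.

Let $R_1$ be the set of rare arcs of span 2. For $2\le j\le2h$, let $R_j$ be the set of rare arcs $(u,z)$ such that $(u,v)\in R_a$ and $(v,z)\in R_{j-a}$ for some $v$ and some $1\le a<j$. An arc of $R_j$ has span $2j$ and is witnessed by a triangulated polygon with $j+1$ vertices and $2j-1$ rare arcs. Therefore
$$\mathbb E|R_j|\le4^jn^{j+1}p^{2j-1}=4^jn^{3/2+\gamma-2j\gamma}.$$
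Hence w.h.p. $R_j=\emptyset$ for all $h<j\le2h$.

Let $K$ consist of $R_1\cup\dots\cup R_h$, together with those present arcs of span 1 whose two ends are not both joined to a common vertex by rare arcs, in either direction. All spans in $K$ are at most $2h<k/3$, so $K$ has no cycle of length 2 or 3.

If a path of length 2 in $K$ has a shortcut in $A^+$, then the shortcut is rare. If both arcs of the path have span 1, the shortcut lies in $R_1$. If neither does, it lies in some $R_j$, necessarily with $j\le h$. The case in which exactly one has span 1 is excluded by the definition of $K$. Thus $K$ is closed.

The expected number of omitted arcs of span 1 is at most $n^3p^2=o(n^2)$. Markov's inequality, Lemma 4 with probability $1/2$, and Lemma 3 now give $\beta(K)=\Omega(n^2)$ w.h.p. □

## 4 Conclusion

We have measured the error in the hierarchy of Sukegawa and Mizuno beyond its exact level. Under constant independent noise and with margins at most 1, the largest errors of $(RP^{[0]})$, $(RP^{[1]})$ and $(RP^{[2]})$ are w.h.p. $0$, $\Theta(n\log n)$ and $\Theta(n^2)$, respectively. In this setting, every feasible solution of $(RP^{[1]})$ can be rounded to an ordering by giving up only $O(\log n)$ of its winning arcs at each vertex.

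These results give a reason to expect $(RP^{[1]})$ to be accurate even when $A^+$ has long cycles. They do not prove the exactness observed in [15], and we do not claim that those benchmark instances satisfy our hypotheses with useful parameters.

Two questions remain open. For comparisons governed by a hidden ranking, we have only located the exponent of the worst error between $4/3$ and $3/2$. Also, our lower bounds for random patterns choose the margins after seeing the pattern, so it would be interesting to know whether fixing their sizes in advance reduces the error in Theorem 2 to $O(n)$.
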